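# A Glass Ceiling from Nothing

Claude

*Autonomous unpublished manuscript*

### Takeover and segregation under degree-proportional random-walk recommendations

## ABSTRACT

Can a friend recommender create inequality between two groups that organic growth treats identically? We prove that it can, with no mean-field assumption. In an undirected multigraph, a user chosen in proportion to degree is shown the endpoint of a random walk. The walk length has mean $\lambda$ and finite variance, and equals 2 with positive probability. Suggestions across groups are accepted with probability $\rho<1$, and accepted edges feed later walks.

On any fixed connected population, one group almost surely takes all but a vanishing share of the total degree if and only if $\rho\lambda\ge1$. Below this threshold the groups may coexist, but only by segregating. For the two-step walk with $\rho>1/2$, every member of one group eventually ranks below every member of the other.

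We then add newcomers, each forming at least two links by biased preferential attachment. When $\rho\lambda>1$, two equally large groups still split into a winner and a loser. If arrivals are polynomially sublinear, their degree tail exponents differ by a factor of exactly $1/\rho$. If arrivals are a small enough constant fraction of the steps, the loser's share stays below any prescribed level. Finally, when at least half of the steps are arrivals, recommendations strictly lower a minority's share.

## KEYWORDS

social recommender, glass ceiling, feedback loops, random walks, homophily

## 1 INTRODUCTION

A social recommender helps to build the graph from which it computes its next suggestions. Stoica, Riederer and Chaintreau [16] asked when this *algorithmic* growth is safe, meaning no worse for a group than *organic* growth. They argued that random-walk recommendations deepen an existing glass ceiling, but do not produce one where none exists.

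Their analysis leaves out the effect of suggestions on later walks. Walks use only organic edges, and those edges are treated as independent. Once recommended edges can be walked on, every accepted suggestion is correlated with earlier ones, and group-level counts no longer satisfy closed equations.

We analyze this closed loop for a recommender that appears harmless. It ignores labels, and at every step each user appears in a suggestion exactly in proportion to their degree. The outcome is governed by the product of the cross-group acceptance probability $\rho$ and the mean walk length $\lambda$.

Our contributions are the following.

- **A conservation law.** A rejected suggestion costs each group one edge endpoint. The absolute gap between the groups therefore grows as if nothing had been rejected, while the total grows more slowly. We deduce that recommendations strictly amplify a minority's disadvantage when at least half of the steps are organic (Sections 5.2 and 5.3).
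- **A sharp threshold on every connected graph.** In a closed population, takeover by one group is almost sure exactly when $\rho\lambda\ge1$. For the two-step walk with $\rho>1/2$, a graph with $E$ edges gives each winner degree $E^{1-o(1)}$ and each loser degree $E^{\rho+o(1)}$ (Section 5.4).
- **Inequality between identical groups.** Suppose the groups arrive equally often and $\rho\lambda>1$. With polynomially sublinear arrivals we find the limiting degree distributions, and their glass ceiling is steeper than any organic one with the same $\rho$ (Section 5.5). With a small constant fraction of arrivals we prove near-complete takeover (Section 5.6).

Our model differs from that of [16]. Walks are undirected and use all edges. The user who receives a suggestion is chosen by degree instead of uniformly, and a rejected suggestion is not redrawn. Newcomers make $m\ge2$ preferential links and no uniform ones. Degrees count repeated edges and loops, so they measure the volume of interaction. Our results thus address the question and the general conclusion of [16], not the theorems about its particular model.

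## 2 RELATED WORK

Avin et al. [6] proved that homophily and preferential attachment place a glass ceiling over a minority. Jordan [11] treats general attributes. PageRank on such graphs has been analyzed rigorously [3, 8], but there the ranking does not alter the graph. Banerjee, Bhamidi and Huang [7] analyze trees grown by walks towards the root, without groups. Antunović, Mossel and Rácz [4] prove winner-take-all results when newcomers adopt their types from their neighbors, whereas our labels are exogenous.

Repeated recommendation has been studied by simulation [9, 10]. Akpinar et al. [2] simulate users whose activity increases with degree, as ours does. They find that exposure parity does not stop amplification, and support this with an urn model. Abebe et al. [1] show that triadic closure can reduce segregation when it is not filtered by homophily.

The closest work is by Asikainen et al. [5]. Using mean-field equations and simulations for a rewiring model, they found that triadic closure with homophily can produce segregation, hysteresis, or a dominant group selected by chance. Ureña-Carrión et al. [17] found related bifurcations with preferential attachment. The qualitative picture is theirs, and linearizing such equations suggests our threshold. The difficulty is that an actual graph can have bottlenecks and enclaves that group averages do not see. To our knowledge, the almost sure results on arbitrary graphs and the exponents below are new.

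We use standard facts on effective resistance [13], and an argument for escaping unstable equilibria of a kind familiar from urn theory [14]. Comparing a Laplacian with that of the two-step walk is an idea used by Peng and Spielman [15] for a different purpose.

## 3 COMPARISON OF ORGANIC AND ALGORITHMIC GROWTH

The table shows the outcome for the two-step walk with $1/2<\rho<1$, when newcomers are equally likely to belong to either group.

| Growth | Shares of total degree | Individual degrees |
|---|---|---|
| Organic only | $1/2$ and $1/2$ | identical distributions |
| Recommendations only | $1$ and $0$ | $E^{1-o(1)}$ and $E^{\rho+o(1)}$ |
| About $E^a$ arrivals, $0<a<1$ | $1$ and $0$ | tails $k^{-a}$ and $k^{-a/\rho}$ |
| Small constant fraction of arrivals | near $1$ and near $0$ | not determined here |

The threshold has a simple explanation. The group that is behind keeps losing ground as long as it is exposed to the other, so it can survive only in isolation. Take as the unit the rate at which an isolated community grows. An edge between two communities can occupy any position in a walk, so it produces further cross edges at rate $\rho\lambda$. When this rate exceeds 1, isolation cannot last.

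## 4 MODEL AND DEFINITIONS

Nodes are red ($R$) or blue ($B$). We start from any finite connected multigraph containing both colors. It has $N$ nodes, $E$ edges, and $C$ *cross* edges joining different colors. Let $A$ be the adjacency matrix, with loops counted twice. Write $d_u$ for the degree, $P(u,v)=A_{uv}/d_u$, and $\mathrm{vol}(F)=\sum_{u\in F}d_u$. Throughout, $0<\rho<1$.

### 4.1 Organic growth

Fix $0<r\le1/2$ and $m\ge2$. In an organic step:

- *Arrival:* a new node is red with probability $r$.
- *Preferential attachment:* it makes $m$ independent links to existing nodes, drawing each candidate in proportion to degree.
- *Homophily:* a candidate of the other color is accepted with probability $\rho$, and one of the same color always. Rejected candidates are redrawn.

A link therefore lands in a set $F$ with probability between $\rho\,\mathrm{vol}(F)/(2E)$ and $\mathrm{vol}(F)/(2\rho E)$.

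### 4.2 Recommendation algorithm

The walk length $L\ge1$ has law $(p_\ell)$ with $p_2>0$, mean $\lambda$, and $\mathbb EL^2<\infty$. In a recommendation step:

- *Suggestion:* draw $X_0$ in proportion to degree, and run a simple random walk $X_0,\dots,X_L$ on the current graph.
- *Homophily:* add the edge $X_0X_L$ with probability 1 if the colors agree, and with probability $\rho$ otherwise.

For $L\equiv2$, pairs of distinct nodes are sampled in proportion to $\sum_wA_{uw}A_{wv}/d_w$. This is the resource allocation index [18], a variant of Adamic–Adar.

A step is organic with odds $\varepsilon E^{a-1}:1$. There are three regimes:

- *closed:* $\varepsilon=0$;
- *densifying* [12]: $\varepsilon>0$ and $0<a<1$;
- *constant rate:* $\varepsilon>0$ and $a=1$.

### 4.3 Definitions

Put
$$\alpha=\frac{\mathrm{vol}(R)}{2E},\qquad \Delta=2\alpha-1,\qquad y=\frac CE .$$

**Definition 4.1.** There is *takeover* if $\alpha$ tends to 0 or 1. The group whose share vanishes is the *loser*. There is *segregated coexistence* if $\alpha$ has a limit in $(0,1)$ and $y\to0$. There is a *tie* if $\alpha\to1/2$.

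**Definition 4.2.** Let $\mathrm{top}_k(c)$ count the nodes of color $c$ with degree at least $k$. Color $c$ faces a *tail glass ceiling* if, for the other color $c'$, we have $\mathrm{top}_k(c')\to\infty$ for every $k$ and
$$\lim_{k\to\infty}\lim_{t\to\infty}\mathrm{top}_k(c)/\mathrm{top}_k(c')=0 .$$

Letting $k$ grow slowly with time gives the property defined in [6, 16].

## 5 PROOF OF THE SPONTANEOUS GLASS CEILING

We run the process in continuous time. Recommendations occur at rate $E$ and arrivals at rate $\varepsilon_tE$, where $\varepsilon_t=\varepsilon E_t^{a-1}$. The sequence of graphs is unchanged. Let $\chi_t$ be the probability that a suggestion at time $t$ has endpoints of different colors.

The *drift* of a process is the density of its compensator. Positive constants $K,c$ may change from line to line. We often use Lévy's Borel–Cantelli lemma: a counting process diverges exactly when its compensator does, and then their ratio tends to 1.

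A given oriented walk $x_0,\dots,x_\ell$, with its edges specified, is run at rate $p_\ell/(2d_{x_1}\cdots d_{x_{\ell-1}})$. Its reversal has the same rate. This has three consequences.

**(W1)** Node $u$ appears as an endpoint at rate $d_u$, counted with multiplicity.

**(W2)** Fix a cross edge $xx'$ and $i+j=\ell-1$. Walks consisting of this edge, $i$ steps on the side of $x$ and $j$ steps on the side of $x'$ are run at total rate $p_\ell$. The two parts are independent random walks from $x$ and $x'$. A walk with exactly one cross step has exactly one such description.

**(W3)** We have $\sum_ud_uP^i(u,F)=\mathrm{vol}(F)$ and $\sum_ud_u\mathbb P(\text{step }i\text{ from }u\text{ is a cross edge})=2C$. Hence $\chi\le\lambda y$ and $\chi\le2\min(\alpha,1-\alpha)$.

### 5.1 The organic benchmark

Let $\nu_R(x)=x+\rho(1-x)$ and $\nu_B(x)=\rho x+1-x$. An organic link has a red target with probability $\psi(\alpha)$, where
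$$\psi(x)=\frac{rx}{\nu_R(x)}+\frac{(1-r)\rho x}{\nu_B(x)},\qquad 0\le\psi'\le1/\rho .$$
Put $h(x)=r+\psi(x)-2x$.

**Lemma 5.1.** *The function $h$ has a unique zero $\alpha^*$ in $[0,1]$. It is positive before $\alpha^*$ and negative after. We have $\alpha^*<r$ if $r<1/2$, and $\alpha^*=1/2$ if $r=1/2$. Also $\psi(x)\le x$ for $x\ge1/2$.*

*Proof.* We have $h(0)>0>h(1)$, and
$$\frac{h(x)}{x(1-x)}=\frac rx-\frac{1-r}{1-x}+(1-\rho)\left(\frac r{\nu_R(x)}-\frac{1-r}{\nu_B(x)}\right)$$
is strictly decreasing. The last term equals $(\psi(x)-x)/(x(1-x))$. It is nonpositive for $x\ge1/2$, negative at $x=r<1/2$, and zero at $x=r=1/2$. ∎

Under purely organic growth, $\alpha\to\alpha^*$ and color $c$ has degree tail exponent $2/\gamma_c$ [6, 11]. Here, with $\nu_R,\nu_B$ evaluated at $\alpha^*$,
$$\gamma_R=\frac r{\nu_R}+\frac{\rho(1-r)}{\nu_B},\qquad \gamma_B=\frac{\rho r}{\nu_R}+\frac{1-r}{\nu_B}.$$
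The ratio of these exponents is always less than $1/\rho$, and it is 1 when $r=1/2$. We use this only for comparison.

### 5.2 A conservation law

Edges are added at rate at least $\rho E$, so $1/E$ has drift at most $-\rho/(2E)$. Thus
$$\mathbb E[1/E_t]\le e^{-\rho t/2}/E_0.\tag{1}$$
Write $F'\simeq f$ if the *remainder* $F_t-F_0-\int_0^tf$ converges almost surely.

**Lemma 5.2.** *The gap $U=\mathrm{vol}(R)-\mathrm{vol}(B)$ has drift*
$$U+2m\varepsilon_tE\,(r+\psi(\alpha)-1).\tag{2}$$
*Moreover, for some $\mu_t\in[0,m]$,*
$$(\log E)'\simeq g:=1-(1-\rho)\chi+m\varepsilon_t,\tag{3}$$
$$\Delta'\simeq(1-\rho)\chi\Delta+m\varepsilon_th(\alpha),\tag{4}$$
$$y'\simeq\rho\chi+\mu_t\varepsilon_t-gy.\tag{5}$$
*The supremum of each remainder, in absolute value, has mean $O(E_0^{-1/2})$.*

*Proof.* If every suggestion were accepted, (W1) would give $U$ the drift $U$. A cross suggestion leaves $U$ unchanged whether or not it is accepted, so rejection does not alter this drift. Each organic link adds $(2r-1)+(2\psi(\alpha)-1)$ on average. This proves (2).

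The drifts of $E$ and $C$ are $gE$ and $(\rho\chi+\mu_t\varepsilon_t)E$. The chain rule gives (3)–(5) to first order. The three quantities have jumps of size $O(1/E)$ at rate $O(E)$. So the second-order terms and the predictable quadratic variations are $O(\int dt/E)$. Now apply (1) and Doob's inequality. ∎

The same reasoning applies to $\Delta^2$, and to $n/E$ for any count $n=O(E)$ with bounded jumps.

The next lemma shows that noise breaks the symmetry, and that cross suggestions then magnify the result.

**Lemma 5.3.** *Suppose that $\varepsilon=0$, or that $r=1/2$ and either $a<1$ or $m\varepsilon\le\rho/2$. Then almost surely, as $t\to\infty$,*
$$\log|\Delta_t|\ge(1-\rho)\int_0^t\chi_s\,ds-m\int_0^t\varepsilon_s\,ds-O(1).\tag{6}$$

*Proof.* When $r=1/2$ we have $\psi(1/2)=1/2$. So in every case (2) equals $(1+\beta_t)U$ with $0\le\beta_t\le m\varepsilon_t/(2\rho)$. Put $\Gamma_t=\int_0^t(1+\beta)$. Then $M=Ue^{-\Gamma}$ is a martingale.

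A two-step walk has endpoints of the same color with probability at least $1/2$, because they are independent and identically distributed given the middle node. Hence the predictable quadratic variation of $M$ grows at a rate between $cEe^{-2\Gamma}$ and $KEe^{-2\Gamma}$.

Condition on the history $\mathcal F_t$ at a time when $m\varepsilon_t\le\rho/2$. This inequality eventually holds and then persists. From then on $\beta\le1/4$ and $g\le3/2$, so the drift of $E^2$ gives $\|E_{t+s}\|_2\le KE_te^{3s/2}$. Thus $M$ converges.

Let $Y=M_\infty-M_t$ and $v=E_te^{-2\Gamma_t}$. We have $\mathbb EY=0$ and $\mathbb EY^2\ge cv$. Burkholder's inequality gives $\mathbb EY^4\le Kv^2$. By Hölder's inequality, each of $\mathbb P(Y>0)$ and $\mathbb P(Y<0)$ is at least $(\mathbb EY^2)^2/(4\mathbb EY^4)\ge c$.

So $\mathbb P(M_\infty=0\mid\mathcal F_t)\le1-c$ for all large $t$, and Lévy's zero–one law gives $M_\infty\ne0$ almost surely. Finally, use $|\Delta|=|M|e^\Gamma/(2E)$, the bound $\Gamma_t\ge t$, and (3). ∎

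**Lemma 5.4.** *In the closed and densifying regimes, the limits*
$$\alpha_\infty=\lim\alpha_t,\qquad W=\lim e^{-t}E_t,\qquad W_u=\lim e^{-t}d_u(t)$$
*exist almost surely, and $\sum_uW_u=2W<\infty$. Outside a tie,*
$$W>0,\qquad \int_0^\infty\chi<\infty,\qquad \int_0^\infty y<\infty,\qquad y\to0.\tag{7}$$
*A tie has probability zero if $\varepsilon=0$ or $r=1/2$. For every $r$, if $U_0=-b<0$, then $\mathbb P(\alpha_\infty<1/2)\ge1-KE_0/b^2$.*

*Proof.* By Jensen's inequality, $f=\mathbb EE_t$ satisfies $f'\le f+m\varepsilon f^a$, so $f\le KE_0e^t$.

Let $F$ be a single node, the set of all nodes, or the set of nodes born after time $s$. By (W1), $e^{-t}\mathrm{vol}(F)$ is a nonnegative supermartingale apart from the upward jumps caused by arrivals. The sum of those jumps after time $s$ has mean at most $K\varepsilon E_0^ae^{-(1-a)s}$. Hence the process converges. For the nodes born after $s$, the maximal inequality and monotonicity in $s$ show that $\sup_te^{-t}\mathrm{vol}(F)\to0$ almost surely as $s\to\infty$. This gives $\sum W_u=2W$.

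By (1), $\int\varepsilon_t<\infty$. Then (4) gives $(\Delta^2)'\simeq2(1-\rho)\chi\Delta^2$. Since $\Delta^2\le1$, it converges and $\int\chi\Delta^2<\infty$. The jumps of $\Delta$ tend to zero, so $\Delta$ converges too.

Outside a tie we obtain $\int\chi<\infty$, and (3) gives $W>0$. Now (5) reads $y'\simeq-gy$ with $g\ge\rho$, which proves the rest of (7). Lemma 5.3 excludes a tie in the stated cases.

For the last claim, note that $r+\psi(\alpha)\le1$ while $U\le0$. So $e^{-t}U$ has nonpositive drift until $U$ becomes positive. Its martingale part has variance at most $KE_0$. By Doob's inequality, with probability at least $1-KE_0/b^2$ we have $U_t\le-be^t/2$ for all $t$. Since $W<\infty$, this forces $\alpha_\infty<1/2$. ∎

We call $S=\{u:W_u>0\}$ the *core*.

**Lemma 5.5.** *In the closed and densifying regimes, if $\rho\lambda<1$, then with positive probability there is segregated coexistence and no tie.*

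*Proof.* The drift of $C$ is at most $\rho\lambda C+m\varepsilon E^a$. Hence
$$\mathbb E\int_0^\infty e^{-t}C_t\,dt\le K(C_0+\varepsilon E_0^a).$$
The change in $e^{-t}\mathrm{vol}(R)$ consists of a martingale with variance at most $KE_0$, the input from arrivals, and a loss at rate $(1-\rho)e^{-t}\chi E\le\lambda e^{-t}C$. Therefore
$$\mathbb E\sup_t\left|e^{-t}\mathrm{vol}_t(R)-\mathrm{vol}_0(R)\right|\le K\left(C_0+\varepsilon E_0^a+\sqrt{E_0}\right),$$
and likewise for $B$.

So if $E_0$ is large and $y_0$ is small, $\alpha_\infty$ is close to $\alpha_0$ with high probability. Every initial graph reaches such a state, with $\alpha$ near $1/3$, with positive probability. For instance, returning two-step walks can add any number of loops at one node of each color. Conclude with (7). ∎

### 5.3 Amplification of an existing disadvantage

**Theorem 5.6.** *Consider the constant-rate regime with $r<1/2$. There is $c>0$ such that almost surely*
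$$\limsup\alpha_t\le\alpha^*-c\qquad\text{or}\qquad\liminf\alpha_t\ge\tfrac12+c .$$
*If $m\varepsilon\ge2(1-\rho)$, in particular if $\varepsilon\ge1$, the first alternative holds almost surely.*

*Proof.* Since $\chi\le2\min(\alpha,1-\alpha)$ and $h(0)>0>h(1)$, equation (4) eventually confines $\alpha$ to a fixed compact subinterval of $(0,1)$.

Let $n$ count the nodes of degree $m$ that have neighbors of both colors. Such nodes eventually arrive at rate at least $cE$, and each changes degree at a bounded rate. So $\liminf n/E\ge c$. Each is the middle of a cross suggestion at rate at least $p_2/m$. Hence $\liminf\chi\ge c$.

On $[\alpha^*,1/2]$, both terms of (4) are nonpositive, and at each point one of them is negative. Thus, for some $c'>0$, the right side of (4) is eventually below a negative constant whenever $\alpha\in[\alpha^*-c',1/2+2c']$. If $\alpha<1/2+c'$ at arbitrarily late times, it follows that $\limsup\alpha\le\alpha^*-c'$. This is the dichotomy.

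For $\alpha\ge1/2$, Lemma 5.1 gives $h(\alpha)\le r-\alpha$. The right side of (4) is then at most
$$(1-\rho-m\varepsilon/2)\Delta-m\varepsilon(1/2-r).$$
Under the stated condition this is uniformly negative, which excludes the second alternative. ∎

### 5.4 Glass ceiling in a closed population

**Theorem 5.7.** *Let $\varepsilon=0$, and start from any connected graph containing both colors. Almost surely there is takeover or segregated coexistence.*

1. *Takeover has probability one if and only if $\rho\lambda\ge1$.*
2. *If $L\equiv2$ and $\rho>1/2$, then almost surely every winner has degree $E^{1-o(1)}$ and every loser has degree $E^{\rho+o(1)}$.*

The key step is that no set of nodes can isolate itself from a core node. Let $\mathrm{cut}(F)$ count the edges leaving $F$.

**Lemma 5.8.** *Let $\varepsilon=0$ and $\rho\lambda\ge1$. Almost surely, for every $v\in S$ and every nonempty set $F\not\ni v$,*
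$$\int_0^\infty\frac{\mathrm{cut}_t(F)}{\mathrm{vol}_t(F)}\,dt=\infty .$$

*Proof.* Give each edge unit conductance. Let $\Omega(u,v)$ be the effective resistance, and let $\bar\Omega\le N$ be its maximum over pairs. Fix $u\ne v$, write $\Omega=\Omega(u,v)$, and let $\phi$ be the potential of the unit current from $u$ to $v$. In the inner product weighted by degrees,
$$\langle\phi,(I-P)\phi\rangle=\Omega,\qquad\|(I-P)\phi\|^2=1/d_u+1/d_v .$$

By the Sherman–Morrison formula, adding an edge $xx'$ lowers $\Omega$ by $(\phi_x-\phi_{x'})^2/(1+\Omega(x,x'))$. Summing the numerators against the rates of suggestion gives
$$\sum_\ell p_\ell\langle\phi,(I-P^\ell)\phi\rangle\ge\lambda\Omega-\tfrac12\,\mathbb E[L^2]\,(1/d_u+1/d_v).$$
Here we used that $P$ is self-adjoint, and that $1-z^\ell\ge\ell(1-z)-\ell^2(1-z)^2/2$ on $[-1,1]$. Every suggestion is accepted with probability at least $\rho$, and $\rho\lambda\ge1$. So
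$$\text{drift of }\Omega\ \le\ -\frac{\Omega}{1+\bar\Omega}+K\left(\frac1{d_u}+\frac1{d_v}\right).\tag{8}$$

As in (1), $\mathbb E[1/d_u]$ decays exponentially. Since $\bar\Omega\le N$, inequality (8) shows that $\mathbb E\Omega$ does too, for every pair. Hence $\int_0^\infty\bar\Omega<\infty$ almost surely.

The drift of $d_u$ is at most $d_u$, and $d_u$ and $\Omega$ jump in opposite directions. So $d_u\Omega$ has drift at most $\bar\Omega\,d_u\Omega+K(1+d_u/d_v)$. Therefore
$$Z_t=e^{-\int_0^t\bar\Omega}\sum_{u\ne v}d_u\,\Omega(u,v)$$
has drift at most $KNE/d_v$.

Stop $Z$ when $E/d_v$ exceeds an integer $j$. The stopped process has mean $O(1+t)$. If $v\in S$, then for some $j$ it is never stopped. So on $\{v\in S\}$, Fatou's lemma gives $\liminf_TT^{-2}\int_T^{2T}Z<\infty$. By Cauchy–Schwarz, $\int_T^{2T}1/Z\ge T^2/\int_T^{2T}Z$. It follows that $\int_0^\infty1/Z=\infty$.

Finally, $\Omega(u,v)\ge1/\mathrm{cut}(F)$ for every $u\in F$. Thus $\mathrm{cut}(F)/\mathrm{vol}(F)\ge e^{-\int_0^\infty\bar\Omega}/Z$. ∎

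*Proof of Theorem 5.7.* The first assertion follows from Lemma 5.4, and the "only if" in part 1 from Lemma 5.5.

Let $\rho\lambda\ge1$. Choose $v\in S$, and let $F$ be the color class not containing $v$. If $0<\alpha_\infty<1$, then $\mathrm{cut}(F)/\mathrm{vol}(F)=O(y)$ is integrable by (7). This contradicts Lemma 5.8 and proves part 1.

In part 2, the core lies in the winning group. We first show that each $u\notin S$ eventually has a neighbor in $S$. Write $x\to x'$ if $\int P_t(x,x')\,dt=\infty$. If $u$ is adjacent to $x$ and $x\to x'$, then $u$ is eventually joined to $x'$, since this happens at rate at least $\rho P(x,x')/2$.

Let $F$ be the set reachable under $\to$ from some fixed neighbor of $u$, including that neighbor. Then $\mathrm{cut}(F)/\mathrm{vol}(F)\le\sum_{x\in F}P(x,F^c)$ is integrable. By Lemma 5.8, $F$ meets $S$, and the claim follows.

Put $c_u=P(u,S)$ and $q_u=1-P^2(u,S)$. For $w\in S$ we have $c_w\to1$, since $\mathrm{vol}(S^c)=o(e^t)$. We now prove the same for $u\notin S$.

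Let $\kappa_u$ be 1 for a winner and $\rho$ for a loser. Edges from $u$ to $S$ appear at rate $\kappa_ud_u(1-q_u)$. The drift of $d_u$ is at most $d_u(\kappa_u(1-q_u)+q_u)$. For a positive increasing count with bounded jumps, the remainder for its logarithm converges, because $\sum k^{-2}<\infty$. So at large times $\log c_u=f_u+o(1)$, where $f_u$ is absolutely continuous and
$$f_u'\ge\rho(1-q_u)\frac{1-c_u}{c_u}-q_u .$$

Let $f=\min_{u\notin S}f_u$. At a minimizing $u$, every $w\notin S$ has $c_w\ge(1-o(1))c_u$. Splitting on the first step of the walk gives $1-q_u\ge c_u(2-c_u-o(1))$. With $b=1-c_u$, we obtain for almost every large $t$
$$f'\ge\rho b(1+b)-b^2-o(1)\ge(2\rho-1)(1-e^f)-o(1).$$
Hence $f\to0$. So $c_u\to1$ and $q_u\to0$ for every $u$. It follows that $t^{-1}\log d_u\to\kappa_u$, while $t^{-1}\log E\to1$. ∎

### 5.5 Glass ceiling in a densifying network

**Theorem 5.9.** *Consider the densifying regime. The following hold almost surely outside a tie, and hence almost surely when $r=1/2$.*

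1. *If $\rho\lambda>1$, there is takeover.*
2. *For any $\rho$ and $\lambda$, the degree distribution of each color converges. Its tail is $\Theta(k^{-a})$ if that color keeps a positive share of the total degree, and $\Theta(k^{-a/\rho})$ otherwise.*

So for $r=1/2$ and $\rho\lambda>1$, one group almost surely faces a tail glass ceiling. The ratio of exponents is $1/\rho$, which exceeds the organic ratio for a minority of any size. For $\rho\lambda<1$, Lemma 5.5 shows that with positive probability there is no such ceiling.

*Proof of part 1.* Suppose that $S$ contains both colors.

*Every cross pair in the core is joined infinitely often.* Fix a red $u\in S$ and a blue $v\in S$. Newcomers whose first two links go to $u$ and $v$ arrive at a rate bounded away from zero. Let $n_t$ count those that still have degree $m$. Each leaves this class at a bounded rate. If $\int n_t<\infty$, only finitely many leave, so $n_t\to\infty$, which is absurd. Thus $\int n_t=\infty$. Since $A_{uv}$ increases at rate at least $\rho p_2n_t/m$, we get $A_{uv}\to\infty$.

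*These edges multiply too fast.* Choose $\theta>0$ with $\rho(\lambda-2\theta\,\mathbb EL^2)>1$. Choose finite nonempty sets $F_R,F_B$ of red and blue core nodes such that
$$\sum_{u\notin F_R\cup F_B}W_u\le\theta\min_c\sum_{u\in F_c}W_u .$$
By Lemma 5.4, eventually $\mathrm{cut}(F_c)\le2\theta\,\mathrm{vol}(F_c)$ for both colors.

Let $P_c$ be the restriction of $P$ to $F_c$. For pairs $\xi=(x,x')$ and $\xi'=(u,v)$ in $F_R\times F_B$, define
$$\omega(\xi)=\frac{d_xd_{x'}}{\mathrm{vol}(F_R)\,\mathrm{vol}(F_B)},\qquad\Pi(\xi,\xi')=\sum_\ell p_\ell\sum_{i+j=\ell-1}P_R^i(x,u)P_B^j(x',v).$$
By reversibility, $\omega(\xi)\Pi(\xi,\xi')$ is symmetric in $\xi$ and $\xi'$. A walk started from a degree-biased node of $F_c$ leaves $F_c$ within $i$ steps with probability at most $2\theta i$. Hence
$$\sum_{\xi,\xi'}\omega(\xi)\Pi(\xi,\xi')\ge\lambda-2\theta\,\mathbb EL^2 .$$

By (W2), $A_{\xi'}$ increases at a rate $\iota_{\xi'}\ge\rho\sum_\xi A_\xi\Pi(\xi,\xi')$. Symmetry and $z+1/z\ge2$ give
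$$\sum_{\xi'}\omega(\xi')\frac{\iota_{\xi'}}{A_{\xi'}}\ge\rho\sum_{\xi,\xi'}\omega(\xi)\Pi(\xi,\xi')\frac{A_\xi/\omega(\xi)}{A_{\xi'}/\omega(\xi')}\ge\rho(\lambda-2\theta\,\mathbb EL^2)>1 .$$

The weights $\omega$ converge to positive limits $\omega_\infty$ with sum 1. Also $(\log A_\xi)'\simeq\iota_\xi/A_\xi$ once $A_\xi\ge1$, simultaneously for the countably many pairs. Therefore
$$\liminf_{t\to\infty}\frac1t\sum_\xi\omega_\infty(\xi)\log A_\xi>1 .$$
This contradicts $A_\xi\le E=O(e^t)$. So $S$ has only one color, and $\sum W_u=2W>0$ gives takeover.

*Proof of part 2.* By (7), $N\sim(\varepsilon W^a/a)e^{at}$, and the arrival rate is $(a+o(1))N$. Let $\alpha_c$ be the limiting share of color $c$. A link of a newcomer of that color stays within its color with probability tending to
$$s_c=\frac{\alpha_c}{\alpha_c+\rho(1-\alpha_c)} .$$
Say that a node has *type* $(i,j)$ if $i$ of its half-edges lead to its own color and $j$ to the other. We show that almost all nodes of this type increase $i$ at rate close to $i$, and $j$ at rate close to $\rho j$.

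Fix $k\ge m$ and $\theta>0$. Choose finite nonempty sets $F_m\subset\dots\subset F_{k+1}\subset S$ with
$$\sum_{u\notin F_m}W_u\le\theta W,\qquad\sum_{u\notin F_{d+1}}W_u\le\theta\min_{w\in F_d}W_w .$$
Consider a walk of $L-1$ steps from $w\in F_d$. By (W3), it ends outside $F_{d+1}$ or changes color with probability at most $(\mathrm{vol}(F_{d+1}^c)+2\lambda C)/d_w$. This is eventually at most $2\theta$.

Call a node outside $F_{k+1}$, of degree $d\in[m,k]$, *regular* if all its neighbors lie in $F_d$. At large times, with constants depending on $k$:

- A newcomer is regular with probability $1-O(\theta)$.
- A regular node of type $(i,j)$ gains edges of the two kinds at rates $i+O(\theta)$ and $\rho j+O(\theta)$. Links from newcomers contribute only $O(\varepsilon_t)=o(1)$.
- A regular node turns into an irregular node of degree at most $k$ at rate $O(\theta)$.

Since $\int_0^tN=O(N_t)$, there are eventually $O(\theta N)$ irregular nodes of degree at most $k$. This law of large numbers holds simultaneously for the countably many choices of the sets $F_d$.

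Each such node changes type at a bounded rate, and $\theta$ is arbitrary. So the type counts have the claimed linear drifts up to $o(N)$. Their martingale parts are also $o(N)$. By induction on $i+j$, the fraction of color-$c$ nodes of type $(i,j)$ converges to the solution of
$$(a+i+\rho j)\,\pi_{i,j}=(i-1)\pi_{i-1,j}+\rho(j-1)\pi_{i,j-1}+a\binom mis_c^i(1-s_c)^j\,\mathbf 1_{i+j=m},$$
where $\pi_{i,j}=0$ if an index is negative or $i+j<m$.

The limiting degree is thus the total size of $m$ independent Yule processes at a common independent exponential time of rate $a$. Each process has rate 1 with probability $s_c$, and rate $\rho$ otherwise. If all have rate $\gamma$, the total is at least $k$ with probability
$$\prod_{d=m}^{k-1}\frac{\gamma d}{\gamma d+a}=\Theta(k^{-a/\gamma}).$$
If $s_c=0$, take $\gamma=\rho$. If $s_c>0$, the tail lies between the value for $\gamma=1$ and $s_c^m$ times that value. ∎

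### 5.6 Takeover at a constant arrival rate

At a constant arrival rate the average degree stays bounded, and we can no longer rely on a core.

**Theorem 5.10.** *Consider the constant-rate regime with $\rho\lambda>1$. For every $\delta\in(0,1/10)$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, almost surely one of the following holds:*

1. *$\alpha_t\le2\delta$ for all large $t$;*
2. *$\alpha_t\ge1-2\delta$ for all large $t$;*
3. *$\limsup|\alpha_t-1/2|\le\delta$.*

*For every $r$, the first two outcomes both have positive probability. If $r=1/2$, the third has probability zero.*

In particular, even a majority can be the loser.

Arrivals move $\alpha$ at speed $O(\varepsilon)$. We must show that cross suggestions are much more frequent than this while both groups hold a substantial share. Assume from now on that $m\varepsilon\le\rho/2$.

Say that a property holds *late* if it almost surely holds from some time on, and also holds from time 0 with probability tending to one as $E_0\to\infty$ with $N_0$ fixed. For example, late in the process the remainders in Lemma 5.2 oscillate by less than any given amount. Also $N\le2\varepsilon E/\rho$ holds late, because $(N/E)'\simeq\varepsilon-gN/E$.

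**Lemma 5.11.** *For $\Lambda\ge1$ there is an integer $T\le K_\delta(1+\log\Lambda)$ such that, for all sufficiently small $\varepsilon$, the following holds late. If $t$ is an integer and $\delta\le\alpha_t\le1-\delta$, then $y\ge\Lambda\varepsilon$ at some time in $[t,t+T]$.*

*Proof.* We follow a family of cross edges that is spread thinly over nodes of high degree, and show that it grows at a rate close to $\rho\lambda$.

Choose $\ell_0$ with $\sigma:=\rho\sum_{\ell\le\ell_0}\ell p_\ell>1$, and assume $m\varepsilon\le(\sigma-1)/2$. We will choose $T\ge2$, then a large integer $J$, then $\varepsilon$. Constants in $O(\cdot)$ may depend on $\delta$, $\Lambda$ and $T$, but not on $J$ or $\varepsilon$. Shift the start of the window to time 0, and let $n$ be the number of edges at that time.

*Fluctuations.* We use finitely many processes, all with bounded jumps. By Doob's inequality, their martingale parts stay within $n^{2/3}$ during the window, except with conditional probability $O(n^{-1/3})$. By (1), the expected sum of these probabilities over all windows is finite, and tends to zero as the initial graph grows. So these bounds hold late. We may therefore integrate linear drift inequalities with errors $o(n)$, which we suppress.

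*Nodes of high degree.* Put $k_i=J^{2^i}$, and assume $\varepsilon k_J$ is sufficiently small. For some $1\le i\le J$, at most $N/J$ nodes have degree in $[k_{i-1},k_i)$ at time 0. Let $k=k_i$, and let $H$ be the fixed set of nodes of degree at least $k$ at time 0. Initially
$$\mathrm{vol}(H^c)\le N(\sqrt k+k/J)\le2Nk/J .$$
This volume has drift at most $\mathrm{vol}(H^c)+2m\varepsilon E$. So throughout the window,
$$E_s\le2ne^{(1+m\varepsilon)s},\qquad\mathrm{vol}(H^c)=O(\varepsilon nk/J).\tag{9}$$
Both $H\cap R$ and $H\cap B$ have volume at least $\delta n$.

*Marked edges.* A *bridge* is a node arriving in the window whose first link goes to $H\cap R$ and whose second goes to $H\cap B$. It is *open* until its degree changes, or until a two-step walk along those two links produces an accepted edge. In the latter case we mark the new edge. Each open bridge produces a mark at rate $\rho p_2/m$.

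During $[0,2]$, the number $b$ of open bridges has drift at least $c_\delta\varepsilon n-Kb$. After decreasing $c_\delta$, we get $b\ge c_\delta\varepsilon n$ during $[1,2]$. This constant does not depend on $T$, $\Lambda$, $J$ or $\varepsilon$.

We also mark an accepted edge, and call it an *offspring*, if its walk has length at most $\ell_0$, stays in $H$, and has exactly one cross step, which is along a marked edge. Let $Z\le C$ count the marked edges.

*The marks are spread out.* For $u\in H$, let $\tau_u$ count the offspring at $u$ together with the links that $u$ has received from newcomers in the window. Put $\tau_u=0$ outside $H$. Then $u$ carries at most $\tau_u\le d_u$ marked edges.

Let $z_u=\tau_u/d_u$. By (W2) and reversibility, $\tau_u$ has drift
$$\iota_u\le d_u\Big(K\varepsilon+\sum_\ell p_\ell\sum_{i=0}^{\ell-1}(P^iz)_u\Big).$$
Summing over $u$, the total $V=\sum\tau_u$ has drift at most $2K\varepsilon E+\lambda V$. Hence $V=O(\varepsilon n)$.

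Now let $Q=\sum\tau_u^2/d_u$. Its jumps are bounded because $\tau_u\le d_u$. Increasing a degree only lowers $Q$, and $\tau_u$ jumps by at most $m$. The operator $P$ is a contraction in the degree-weighted norm, and $d_u\ge k$ on $H$. So the drift of $Q$ is at most
$$\sum_{u\in H}(2\tau_u+m)\frac{\iota_u}{d_u}\le2K\varepsilon V+2\lambda Q+\frac mk(2K\varepsilon E+\lambda V).$$
Since $\varepsilon\le1/k$, we obtain
$$Q=O(\varepsilon n/k).\tag{10}$$

*The marks multiply.* Suppose that $y<\Lambda\varepsilon$ throughout the window, so that $C=O(\varepsilon n)$. For $u\in H$, let $q_u$ be the probability that an $\ell_0$-step walk from $u$ uses a cross edge or leaves $H$. By (W3) and (9),
$$\sum_{u\in H}d_uq_u\le\ell_0\big(2C+\mathrm{vol}(H^c)\big)=O(\varepsilon nk/J).$$
Together with (10), Cauchy–Schwarz gives
$$\sum\tau_uq_u\le\Big(Q\sum d_uq_u\Big)^{1/2}=O(\varepsilon n/\sqrt J).$$

By (W2), a marked edge $xx'$ has offspring at rate at least $\sigma(1-q_x-q_{x'})$. So $Z$ has drift at least
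$$\sigma Z-O(\varepsilon n/\sqrt J)+\rho p_2b/m .$$
Integrate this, and use $Z_T\le\Lambda\varepsilon E_T$ and (9). We find
$$c'_\delta-O(J^{-1/2})\le\frac{e^{-\sigma T}Z_T}{\varepsilon n}\le2\Lambda e^{-(\sigma-1)T/2},$$
where $c'_\delta>0$ does not depend on $T$, $\Lambda$, $J$ or $\varepsilon$.

Choose $T\le K_\delta(1+\log\Lambda)$ so that the right side is less than $c'_\delta/2$. Then take $J$ large and $\varepsilon$ small. This is a contradiction. ∎

*Proof of Theorem 5.10.* Take $\Lambda\varepsilon\le1$. Consider a late interval $[s,t]$ during which $\delta\le\alpha\le1-\delta$. By (5) and $g\le3/2$, once $y\ge\Lambda\varepsilon$ it stays above $\Lambda\varepsilon/5$ for one unit of time. So Lemma 5.11 gives
$$\int_s^ty\ge\frac{\Lambda\varepsilon}5\left(\frac{t-s}{T+1}-2\right).$$
Integrating (5) and using $g\ge\rho$ also gives
$$\rho\int_s^t\chi\ge\rho\int_s^ty-m\varepsilon(t-s)-2 .$$
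Now $\Lambda/(T+1)\to\infty$ as $\Lambda\to\infty$. So for any prescribed $\Lambda'$ we can choose $\Lambda$, and then $\varepsilon_0$, so that
$$\int_s^t\chi\ge\Lambda'\varepsilon(t-s)-3/\rho.\tag{11}$$

Suppose that $\delta\le\Delta\le1-2\delta$ during such an interval. By (4) and $|h|\le2$,
$$\Delta_t-\Delta_s\ge(1-\rho)\delta\int_s^t\chi-2m\varepsilon(t-s)-\delta/4 .$$
By (11), $\varepsilon(t-s)\le(\int_s^t\chi+3/\rho)/\Lambda'$. Taking $\Lambda'$ large in terms of $\delta$, $\rho$ and $m$ therefore gives
$$\Delta_t-\Delta_s\ge\varepsilon(t-s)-\delta/2 .$$

So if $\Delta\ge2\delta$ at a late time, it cannot fall to $\delta$. It must reach $1-2\delta$, and afterwards it stays above $1-4\delta$. The same holds for $-\Delta$. This proves the trichotomy.

If $r=1/2$, then (6) and $|\Delta|\le1$ give $(1-\rho)\int_0^t\chi\le m\varepsilon t+O(1)$. In the third outcome this contradicts (11), provided $\Lambda'>m/(1-\rho)$.

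Finally, with positive probability the process begins by adding any prescribed number of loops at a node of either chosen color. This makes $E$ as large, and $|\Delta|$ as close to 1, as we wish, with $N$ fixed. From that state, the late estimates hold immediately with high probability, and the chosen color wins. ∎

## 6 EXTENSIONS

**Differentiated homophily.** In a closed population, suppose that $X_0$ accepts a cross suggestion with probability $\rho_R$ or $\rho_B$, according to its color. A pair is suggested equally often in both orders. The process is therefore exactly ours with $\rho=(\rho_R+\rho_B)/2$. Unlike in [16], the more selective group gains no advantage over the other. It can only lower the common value of $\rho$, which below $1/\lambda$ makes segregated coexistence possible.

**A remedy that needs no labels.** Takeover arises because a rejection also reduces both users' future exposure. Suppose the platform instead draws $X_0$ and the walk from an auxiliary graph containing the initial edges and every suggestion shown, whether accepted or not.

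In a closed population, the auxiliary degrees satisfy $(\log\tilde d_u)'\simeq1$ by (W1). So each $e^{-t}\tilde d_u$ has a positive limit. Each suggestion is accepted with conditional probability at least $\rho$, and hence
$$(\rho-o(1))\,\tilde d_u\le d_u\le\tilde d_u .$$
Every user then keeps a positive share of the total degree. The platform needs neither the labels nor $\rho$. This prevents takeover, although it does not ensure equal shares.

## 7 CONCLUSIONS

A recommender can ignore labels, give exposure exactly in proportion to degree, and still create a glass ceiling between identical groups. Its feedback turns rejected suggestions into a growing relative gap. In a closed population, $\rho\lambda=1$ separates certain takeover from possible coexistence, and coexistence requires segregation. Takeover is certain when homophily is mild, because the groups then cannot stay apart.

Several questions remain open. We have not determined the degree exponents at a constant arrival rate. For growing networks, we have not treated $\rho\lambda=1$, nor excluded a tie or near-tie when $r<1/2$. Our conservation law also relies on degree-proportional activity and on counting repeated edges and loops. Uniform activity and simple graphs will need different arguments.
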